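# A Sharp Threshold for the Response of Cyber-Social Networks to a Moving News Agency

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how the equilibrium of the Mao–Bolouki–Akyol model responds when one news agency changes its opinion. All networks considered satisfy the convergence condition of that model. Under linear weights $\beta-\gamma d$, the formula for the equilibrium depends on a sign matrix with one entry for each of the $E$ links between individuals and agencies. If $\gamma\le\beta/2$, at most $2E+1$ sign matrices occur as the agency moves. For every larger ratio $\gamma/\beta<1$ and all sufficiently small $\beta$, we construct symmetric networks with two agencies in which at least $2^{E-2}$ occur. This is optimal up to a factor $O(E^2)$. The linear bound and the construction extend to twice continuously differentiable weights $g$ with $g'(0)<0$, where the dividing condition is $|g'|\le g$. The ratio $1/2$ is also a computational threshold. Up to it, extreme opinions are dominant strategies for moving the average opinion. For every rational ratio above it, on directed networks and at exponentially fine accuracy, optimizing an agency's opinion against a static rival is NP-complete. Evaluating the zero-sum game between two agencies, in the presence of a third static one, is EXP-complete.

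## 1 INTRODUCTION

A NEWS agency that takes a more extreme position pulls harder on its audience, but under **confirmation bias** it also receives less attention. Mao, Bolouki and Akyol [1] model this tension by adding news agencies to the Friedkin–Johnsen dynamics [2], with weights that decrease in the distance between opinions. They give a contraction condition for convergence to a unique equilibrium.

For linear weights, that equilibrium solves a linear system once it is known on which side of each agency each follower lies. Algorithm 1 of [1] searches a list of up to $3^E$ such *sign matrices*, where $E$ is the number of links to agencies. Corollary 4 of [1] replaces the search by one formula when there is a single, extreme agency. The choice of opinions by strategic agencies is posed there as future work.

In this paper, we ask how far such explicit descriptions can be extended. How many sign matrices are needed to describe the equilibrium as a function of one agency's opinion? How hard is it to choose that opinion?

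The closest later work is that of Mao, Akyol and Hovakimyan [3]. They consider two competing sources on opposite sides of all innate opinions, so that the signs never change. They show that the resulting zero-sum game has a unique pure equilibrium, in which a source may gain by moderating. Other extensions treat network inference [4] and vector-valued opinions [5].

Related counting questions are classical in parametric optimization. Monotonicity gives linearly many breakpoints for minimum cuts with one parameter [6]. Exponentially many pieces arise for linear programs [7], the Lasso [8], and monotone minimum cuts with two parameters [9]. Those examples do not apply directly here, since social weights are nonnegative, the dynamics is a contraction, and only one number varies.

Table 1. Results for linear weights $\beta-\gamma d$

| Ref. | Setting | Sign matrices | Best opinion | Zero-sum game |
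|---|---|---|---|---|
| [1] | general | $\le 3^E$ | – | – |
| [3] | two extreme sources | fixed signs | – | unique pure equilibrium |
| here | one agency | $\le 2E+1$ | polynomial time | – |
| here | $\gamma/\beta\le 1/2$ | $\le 2E+1$ | extreme | extremes are dominant |
| here | $\gamma/\beta>1/2$, small $\beta$ | worst case $2^{E+O(\log E)}$ | NP-complete | EXP-complete |

Our contributions are the following.

- If all weights satisfy $|g'|\le g$, or if there is only one agency, every sign changes monotonically as an agency moves (Theorem 1).
- This condition is sharp. Let $g$ be a $C^2$ weight with $g'(0)<0$ that violates it, scaled to a small amplitude. An agency with just two followers can then split the followers of a static rival in *every* possible way, even in a symmetric network (Theorem 2).
- For linear weights of small amplitude and rational ratio above $1/2$, three agencies suffice to embed any succinctly described matrix game (Theorem 3). This yields the completeness results in Table 1, and games in which optimal play mixes over exponentially many opinions (Theorem 4).

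The lower bounds are worst-case statements, and their networks are finely tuned. They concern the dependence on an agency's opinion. Approximating the equilibrium for one given opinion remains easy.

We borrow repeated folding by absolute values [10], the self-similarity of a parabola under folding [11], and the simulation of negation by paired signals [12]. The exact value of a succinct zero-sum game is known to be EXP-complete [13]. We need a version with a gap, which we derive from [14] using the sequence form [15].

Section 2 sets up the problem. Sections 3 and 4 treat the two sides of the threshold, Section 5 studies strategic agencies, and Section 6 concludes.

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Notation and Terminology

We write $\|\cdot\|$ for the $l_1$ norm and its induced matrix norm, and $\mathbf 1$ for the vector of ones. Vector inequalities are entrywise.

There are $n$ individuals $v_1,\dots,v_n$ and $m$ agencies $u_1,\dots,u_m$. Individual $v_i$ follows the agencies indexed by $\mathcal K_i$. A pair $(i,k)$ with $k\in\mathcal K_i$ is a *link*, and $E$ is the number of links.

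### 2.2 Auxiliary Lemma

The following result is used only in Theorem 4.

***Lemma 1 (Feige and Kilian [14]).*** Every language in EXP has a randomized polynomial-time referee who exchanges private messages with two players and then names a winner, with the following property. On inputs in the language, the first player has a strategy that wins with probability at least $2/3$ against every opponent. On all other inputs, the second player has such a strategy.

### 2.3 Problem Formulation

After eliminating the resistance parameter, the dynamics of [1] is $x(t+1)=F(x(t),y)$, where

$$F_i(x,y)=s_i+\sum_j w_{ij}(x_j-s_i)+\sum_{k\in\mathcal K_i}g_{ik}(|x_i-y_k|)(y_k-s_i).\tag{1}$$

Here $s_i\in[0,1]$ is an innate opinion, $y_k\in[0,1]$ is the opinion of $u_k$, and $W=[w_{ij}]\ge0$. Every network in this paper satisfies the next assumption.

***Assumption 1.*** Each $g_{ik}$ is nonnegative, strictly decreasing and $C^1$ on $[0,1]$, with $|g_{ik}'|\le\mu_i$. Moreover,

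$$\sum_j w_{ij}+\sum_{k\in\mathcal K_i}g_{ik}(0)\le1\quad\text{for all }i,\tag{2}$$

$$\|W\|+2\bar\gamma<1,\qquad \bar\gamma=\max_i\mu_i|\mathcal K_i|.\tag{3}$$

Condition (2) makes the update a convex combination for every $y$. Condition (3) is the convergence condition (17) of [1].

We extend each weight as a constant beyond $d=1$. Then $F(\cdot,y)$ is a contraction of $\mathbb R^n$ with factor $\|W\|+\bar\gamma$. Its fixed point is denoted by $x(y)\in[0,1]^n$, and the average of its entries by $\bar x(y)$.

The *sign matrix* has the entry $\operatorname{sgn}(x_i(y)-y_k)$ at each link. It is the matrix $\widehat W$ of [1]. A *sweep* moves $y_1$ from $0$ to $1$ while all other data stay fixed. Weights are *linear* if $g_{ik}(d)=\beta_i-\gamma_i d$ with $0<\gamma_i<\beta_i<1$.

***Definition 1.*** A weight $g$ is *mild* if $|g'|\le g$ on $[0,1]$. A *shape* is a nonnegative, strictly decreasing $g\in C^2[0,1]$ with $g(0)=1$ and $g'(0)<0$.

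***Example 1.*** A linear weight is mild exactly when $\gamma_i\le\beta_i/2$. The weights used for Krackhardt's network in [1, Section 5.2] have $\gamma_i=\beta_i/2$, so they lie on the boundary. The weights in [1, Section 5.1] are multiples of the shapes $\log_2(2-d)$ and $1-\sin d$. Neither is mild.

## 3 MONOTONICITY ANALYSIS

We begin with a standard comparison argument.

***Lemma 2.*** If $F(z,y)\ge z$, then $x(y)\ge z$. If $F(z,y)\le z$, then $x(y)\le z$.

*Proof:* In the first case, put $e_i=\max\{z_i-x_i(y),0\}$. Whenever $e_i>0$,

$$e_i\le F_i(z,y)-F_i(x(y),y)\le[We]_i+\bar\gamma e_i.$$

Summing gives $\|e\|\le(\|W\|+\bar\gamma)\|e\|$, so $e=0$. The second case is symmetric. □

***Theorem 1.*** Let $y'$ be obtained from $y$ by increasing $y_1$ by $\delta>0$.

1) If all weights are mild, then $0\le x(y')-x(y)\le\delta\mathbf 1$.
2) If $m=1$, then $x(y')-x(y)\le\delta\mathbf 1$, whether or not the weights are mild.

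In both cases a sweep meets at most $2E+1$ sign matrices, and this bound is attained.

*Proof:* Write $x=x(y)$, and compare $F_i(x+\delta\mathbf 1,y')$ with $F_i(x,y)$. The distance to $u_1$ is unchanged, so the term of a link $(i,1)$ grows by at most $\delta g_{i1}(0)$. The term of any other link, whose weight is mild, grows by at most $\delta\max|g_{ik}'|\le\delta g_{ik}(0)$. By (2),

$$F(x+\delta\mathbf 1,y')\le x+\delta\mathbf 1.$$

Lemma 2 gives the upper bound in both cases.

If $g_{i1}$ is mild, the Lipschitz function $y_1\mapsto g_{i1}(|x_i-y_1|)(y_1-s_i)$ has derivative at least $g_{i1}-|g_{i1}'|\ge0$ almost everywhere. Hence $F(x,y')\ge x$, and Lemma 2 gives the lower bound.

Thus $x_i-y_1$ is nonincreasing along a sweep, and $x_i-y_k$ is nondecreasing for $k\ne1$. Each of the $E$ signs changes at most twice.

For equality, take $E$ isolated followers of one agency, with distinct innate opinions in $(0,1)$ and $g_{i1}(0)<1$. Then $\operatorname{sgn}(x_i-y_1)=\operatorname{sgn}(s_i-y_1)$. □

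## 4 NUMBER OF SIGN MATRICES

### 4.1 In the Presence of a Static Agency

A follower whose opinion is near that of a static agency responds to its neighbors with a slightly different slope on each side of the agency. We first turn this observation into a building block.

***Definition 2 (Cascade).*** For $\kappa\in(0,1)$, let

$$\phi_\pm(\tau)=\frac{\tau\pm\kappa|\tau|}{1-\kappa^2}.$$

This is the unique solution $z$ of $z=\tau\pm\kappa|z|$. A *cascade* consists of inputs, which have level $0$, and gates, which have integer levels $\ell_i\ge1$. Gate $i$ has a fixed type $\pm$ and the value

$$z_i=\phi_\pm\Big(c_i+\sum_j\omega_{ij}z_j\Big).\tag{4}$$

Here $c_i\in\mathbb R$, $\omega_{ij}\ge0$, and $\omega_{ij}=0$ unless $\ell_j<\ell_i$.

The maps $\phi_\pm$ are increasing and positively homogeneous, and $\phi_-(-\tau)=-\phi_+(\tau)$.

***Lemma 3.*** Let $g$ be a shape, let $\beta>0$ satisfy $\beta\max\{1,\max|g'|\}<1/4$, and put $\kappa=\beta|g'(0)|/6$. Take a base network with $y_2=1/2$, at least one link, and strict inequality in (2). Suppose that everyone in it follows at most one agency, with weight $\beta g$.

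Given a cascade, assign to each input $j$ a base individual $v_j$ and a number $x_j^0\in[0,1]$. Let $z_i(y)$ be the gate values when the inputs are $x_j(y)-x_j^0$, computed in the base network.

For small $\varepsilon>0$, one can add for each gate a follower $v_i$ of $u_2$, with weight $\beta g$, and a companion $v_{i'}$ who follows no agency. This preserves Assumption 1 and can be done in either of two ways.

1) If $W$ is symmetric, it remains symmetric, and $\varepsilon^{-\ell_i}(x_i(y)-\frac12)\to z_i(y)$ as $\varepsilon\to0$, for each $y$ with $y_2=1/2$.
2) If $g$ is linear, the base opinions are unchanged, and $x_i(y)=\frac12+\varepsilon^{\ell_i}z_i(y)$ exactly.

In both cases $x_{i'}=(s_{i'}+x_i)/2$.

*Proof:* For a gate of type $\pm$, set

$$s_i=\tfrac12\pm\tfrac18,\qquad w_{ii'}=w_{i'i}=\tfrac12,\qquad w_{ij}=\tfrac34\varepsilon^{\ell_i-\ell_j}\omega_{ij}\quad(\ell_j<\ell_i).$$

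In case 1, also add the reverse weights $w_{ji}=w_{ij}$.

Put $x_i^0=1/2$ for gates, and $\zeta_j=x_j-x_j^0$ for gates and inputs. Substituting $x_{i'}=(s_{i'}+x_i)/2$ into the equilibrium equation of $v_i$ gives

$$\tfrac34\zeta_i=\chi_i+\sum_{j\ne i'}w_{ij}\zeta_j\pm\tfrac\beta8\big(1-g(|\zeta_i|)\big),$$

where

$$\chi_i=\tfrac14(s_{i'}-\tfrac12)\pm\tfrac18\Big(\tfrac12-\beta-\sum_{j\ne i'}w_{ij}\Big)+\sum_{j\ne i'}w_{ij}(x_j^0-\tfrac12).$$

Choose $s_{i'}$ so that $\chi_i=\frac34\varepsilon^{\ell_i}c_i$. As $\varepsilon\to0$, this choice tends to $\frac12\mp(\frac14-\frac\beta2)\in(0,1)$. Consequently $s_{i'}\in[0,1]$, (2) and (3) all hold once $\varepsilon(1+\sum\omega_{ij}+\sum|c_i|)$ is below a constant that does not depend on the cascade.

The rescaled opinions $\tilde z_i=\varepsilon^{-\ell_i}\zeta_i$ satisfy

$$\tilde z_i=c_i+\sum_j\omega_{ij}\tilde z_j\pm\frac\beta6\cdot\frac{1-g(\varepsilon^{\ell_i}|\tilde z_i|)}{\varepsilon^{\ell_i}}+\sum_j\varepsilon^{2(\ell_j-\ell_i)}\omega_{ji}\tilde z_j.\tag{5}$$

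The last sum is present only in case 1. In case 2, the third term equals $\pm\kappa|\tilde z_i|$, so (5) is (4).

In case 1, let $Z=\max_i|\tilde z_i|$. The inputs are bounded by $1$, and the third term of (5) is at most $|\tilde z_i|/2$ in absolute value. Induction on the level gives $Z\le O(1)+O(\varepsilon^2)Z$, so $Z$ stays bounded as $\varepsilon\to0$.

Every limit point of the base opinions is an equilibrium of the base network, which is unique. Every limit point of $\tilde z$ therefore satisfies (4) with the stated inputs, and so equals $z(y)$. □

### 4.2 General Weight Functions

Nonnegative weights cannot subtract a signal, so the usual folding map $\tau\mapsto1-2|\tau|$ is not available from a single gate. The next lemma uses the curvature of the inputs in place of subtraction. Each new gate then doubles the number of sign vectors.

***Lemma 4.*** Let $A,B$ be $C^2$ on an open interval containing $y^*$, with

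$$A(y^*)=B(y^*)=0,\quad A'(y^*)=1,\quad B'(y^*)=-1,\quad (A+B)''(y^*)\ne0.\tag{6}$$

For every $\kappa\in(0,1)$ and $N\ge0$, there is a cascade with two inputs and $N$ gates such that every vector in $\{-1,1\}^N$ is the sign vector of the gates on some input $(A(y),B(y))$.

*Proof:* We may assume $(A+B)''(y^*)=-2c<0$. Otherwise, apply this case to $(-B,-A)$, negate all constants, and exchange $\phi_+$ and $\phi_-$. On the inputs $(B,A)$, all gate values are then negated.

We use induction on $N$. The case $N=0$ is trivial. Apply the induction hypothesis to

$$A_*(v)=v-v^2,\qquad B_*(v)=-v-v^2.$$

This gives a cascade $\mathcal C$ with $N$ gates and a finite set $S\subset\mathbb R$ with one witness for each sign vector. Fix $L>1+\max_{v\in S}|v|$.

Create a new first gate $z=\phi_+(A)$. For $\delta>0$, define

$$P=\frac{A+B}{c\delta^2},\qquad Q=\frac{(1-\kappa^2)z+B}{\kappa\delta}=\frac{A+B+\kappa|A|}{\kappa\delta}.$$

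At $y=y^*+\delta u$ with $u$ fixed, Taylor's theorem gives $P\to-u^2$ and $Q\to|u|$ as $\delta\to0$.

Replace the two inputs of $\mathcal C$ by

$$\tilde A=P+(2L+1)Q-L^2-L,\qquad \tilde B=P+(2L-1)Q-L^2+L.$$

Each is a constant plus a nonnegative combination of $A$, $B$ and $z$. After raising the levels of the gates of $\mathcal C$ by one, we therefore have a cascade with $N+1$ gates.

For $v\in S$ and either choice $u=\pm(L+v)$, direct expansion shows that

$$\tilde A\to v-v^2,\qquad \tilde B\to-v-v^2.$$

Since $S$ is finite, one small $\delta$ makes the old gates take their signs at $v$ at both points $y^*\pm\delta(L+v)$, for all $v\in S$. The new gate is positive at one of these points and negative at the other. All $2^{N+1}$ sign vectors occur. □

***Theorem 2.*** Let $g$ be a shape that is not mild. For all sufficiently small $\beta>0$ and every $E\ge2$, there is a network satisfying Assumption 1 with the following properties.

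1) It has $2E$ individuals, a symmetric matrix $W$, and two agencies, with $y_2=1/2$.
2) Agency $u_1$ has two followers and $u_2$ has $E-2$. Every link has weight $\beta g$.
3) For every subset of the followers of $u_2$, some $y_1\in[0,1]$ puts that subset strictly above $y_2$ and the remaining followers strictly below it.

In particular, a sweep meets at least $2^{E-2}$ sign matrices.

*Proof:* We construct two followers of $u_1$ that move in opposite directions. Since $g$ is not mild, continuity gives $0<d<y^*<1$ with

$$g(d)+y^*g'(d)<0.$$

Put $x^\circ=y^*-d$, and choose $w\in(0,1)$ with $w(2-w)/(2-w^2)=x^\circ$.

The first follower has innate opinion $0$. It is joined, by weight $w/2$ in both directions, to each of two individuals who have innate opinion $1$ and follow no agency. Eliminating their opinions, its own opinion $X$ satisfies

$$X=x^\circ+\beta' g(|X-y_1|)\,y_1,\qquad \beta'=\frac{2\beta}{2-w^2}.$$

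By the implicit function theorem, $X$ is a $C^2$ function of $(y_1,\beta')$ near $(y^*,0)$. As $\beta\to0$, the first two derivatives of $(X-x^\circ)/\beta'$ at $y^*$ tend to those of $y_1g(y_1-x^\circ)$. The limiting first derivative is negative.

The second follower is isolated and has innate opinion $s=y^*\mp v$, for a small fixed $v>0$. Call its opinion $Y$. In the same way, the first two derivatives of $(Y-s)/\beta$ at $y^*$ tend to

$$g(v)+vg'(v)>0\qquad\text{and}\qquad \pm\big(2g'(v)+vg''(v)\big)\ne0.$$

Define

$$A=\frac{Y-Y(y^*)}{Y'(y^*)},\qquad B=\frac{X-X(y^*)}{|X'(y^*)|}.$$

The two choices of $s$ give different limits for $(A+B)''(y^*)$, so at least one limit is nonzero. Fix such a choice. For all small $\beta$, condition (6) holds, and these four individuals form a symmetric base network for Lemma 3. The required bound on $\beta$ does not depend on $E$.

Take the cascade of Lemma 4 with $N=E-2$, and absorb the positive normalizing factors of $A$ and $B$ into its weights. Apply case 1 of Lemma 3. There are finitely many witnesses, and all gates are nonzero at each of them. Hence one sufficiently small $\varepsilon$ preserves all their signs. The network has $4+2(E-2)=2E$ individuals. □

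### 4.3 Linear Weight Functions

For $\sigma\in\{-1,1\}^E$, replace $|x_i-y_k|$ in (1) by $\sigma_{ik}(x_i-y_k)$. As in [1], the equilibrium equation becomes a linear system

$$(I-W-\Theta_\sigma)x=h_\sigma.\tag{7}$$

The matrix $\Theta_\sigma$ is diagonal, with entries $-\gamma_i\sum_{k\in\mathcal K_i}\sigma_{ik}(y_k-s_i)$. The vector $h_\sigma$ has degree at most two in $y_1$. By (3), system (7) has a unique solution $x^\sigma(y_1)$.

***Corollary 1.*** Let $S_r(E)$ be the largest number of sign matrices in a sweep, over networks with $E\ge2$ links and linear weights with $\gamma_i\le r\beta_i$. Then

$$S_r(E)=2E+1\quad\text{for }0<r\le\tfrac12,$$

$$2^{E-2}\le S_r(E)\le2(E+1)^2\,2^E\quad\text{for }\tfrac12<r<1.$$

*Proof:* Theorems 1 and 2, with $g(d)=1-rd$, give everything except the last inequality.

At each $y_1$, the equilibrium equals $x^\sigma(y_1)$ for some $\sigma$. At most $E$ entries of $\Theta_\sigma$ depend on $y_1$, and they are affine in it. By Cramer's rule, each $x_i^\sigma-y_k$ either vanishes identically or has at most $E+2$ zeros, and it has no pole in $[0,1]$. Each $\sigma$ thus accounts for at most $2E(E+2)+1$ sign matrices. □

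***Remark 1.*** Above the threshold, any list of candidates for Algorithm 1 of [1] that serves all values of $y_1$ needs $2^{E-2}$ entries in the worst case. This holds even if the list is tailored to the network and its innate opinions.

## 5 STRATEGIC NEWS AGENCIES

In this section, weights are linear and all data are rational numbers written in binary. We consider two quantities:

- **Best Opinion:** the maximum of $\bar x$ over $y_1\in[0,1]$.
- **Game Value:** the value in mixed strategies of the game in which $u_1$ maximizes $\bar x$ and $u_m$ minimizes it.

All other agencies are static. The value and optimal mixed strategies exist because the payoff is continuous on $[0,1]^2$.

Each problem is understood in its gap form. Given rationals $\underline v<\overline v$, one must decide whether the quantity is at most $\underline v$ or at least $\overline v$, under the promise that one of these holds.

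### 5.1 Upper Bounds

***Corollary 2.*** Best Opinion is in NP, and Game Value is in EXP. If $\gamma_i\le\beta_i/2$ for all $i$, then $y_1=1$ and $y_m=0$ are weakly dominant, and both problems are in P. If $m=1$, Best Opinion is in P for all ratios.

*Proof:* The map $x\mapsto(I-W)^{-1}(F(x,y)-Wx)$ contracts with factor $\bar\gamma/(1-\|W\|)<1/2$. Hence $x(y)$ can be approximated in time polynomial in the input size and the number of bits required. Also,

$$\|x(y)-x(y')\|\le\frac{2E\,\|y-y'\|_\infty}{1-\|W\|-\bar\gamma}.\tag{8}$$

A grid of exponentially many opinions therefore suffices. Guessing a grid point gives membership in NP. Solving the grid game by linear programming gives membership in EXP. The claims for $\gamma_i\le\beta_i/2$ follow from Theorem 1, applied to each agency.

Let $m=1$. Start at $y_1=0$, where $\sigma=\mathbf 1$ gives the equilibrium. At the current point, set $\sigma_{i1}=-1$ exactly for the followers with $x_i\le y_1$. By Theorem 1, they stay at or below $y_1$. Thus $x=x^\sigma$ up to the next zero of $x_i^\sigma-y_1$ for a follower with $\sigma_{i1}=1$.

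Repeating this step covers $[0,1]$ by at most $E+1$ intervals. On each, $\bar x$ is an explicit rational function of polynomial size. Its endpoints and critical points can be found in polynomial time by real root isolation. □

### 5.2 Embedding a Matrix Game

***Theorem 3.*** Fix a rational $r\in(1/2,1)$. There are arbitrarily small rationals $\beta>0$ for which the following holds.

Let a Boolean circuit compute the integer entries $C(a,b)$ of a matrix indexed by $\mathcal I=\{0,\dots,2^N-1\}$, and let $\xi\in(0,1)$ be rational. In polynomial time one can construct a directed network with three agencies, $y_2=1/2$, and weight $\beta(1-rd)$ on every link, together with rationals $\lambda>0$ and $\lambda_0$. The payoff $U=(n\bar x-\lambda_0)/\lambda$ satisfies

$$U(y_1,y_3^b)\le C(a(y_1),b)+\xi,\qquad U(y_1^a,y_3)\ge C(a,b(y_3))-\xi\tag{9}$$

for all $y_1,y_3\in[0,1]$ and $a,b\in\mathcal I$. Here $a(\cdot),b(\cdot):[0,1]\to\mathcal I$ are suitable measurable maps, and $y_1^a,y_3^b$ are suitable opinions. The number of individuals is linear in $N$ plus the circuit size.

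*Proof:* We proceed in four steps.

*Step 1: the followers of the strategic agencies.* Take a rational $q<1$ close to $1$, and put $\beta=1-q^2<1/4$ and $\gamma=r\beta$. An isolated individual with innate opinion $s$ who follows an agency at $y$ has opinion $s+f(y-s)$, where

$$f(v)=v-\frac{q^2v}{1-\gamma|v|},\qquad f'(v)=1-\frac{q^2}{(1-\gamma|v|)^2}.$$

The derivative decreases in $|v|$ and vanishes at $v^*=1/(r(1+q))$. Since $r>1/2$, we have $v^*<1$ when $q$ is close to $1$.

Rational points are dense on the circle $X^2+Y^2=2$. Take one near $(1,1)$ with $X<1<Y$, and define $v_A,v_B$ by $1-\gamma v_A=q/X$ and $1-\gamma v_B=q/Y$. Then

$$0<v_A<v^*<v_B<1,\qquad v_B-v_A<v^*,\qquad f'(v_A)=-f'(v_B)>0.$$

Give $u_1$ two isolated followers, with innate opinions $s_A=v_B-v_A$ and $0$. Let $A(y_1)$ and $B(y_1)$ be the deviations of their opinions from the values at $y_1=v_B$. Put

$$H=A+B,\qquad \theta=(A-B)/2.$$

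On $[0,s_A]$ we have $H'>0$. On $[s_A,1]$, $H'$ decreases and vanishes at $v_B$. Hence $H\le0$ on $[0,1]$.

Moreover, $\theta'(v_B)>0$. So there is a constant $C_0$ such that every sufficiently small real $\tau$ equals $\theta(y)$ for some $y$ with $|H(y)|\le C_0\tau^2$.

Give $u_3$ the mirror images of these followers, with innate opinions $1-s_A$ and $1$. Let $\theta_1,H_1$ be the values of $\theta,H$ at $y_1$, and let $\theta_3,H_3$ be their values at $1-y_3$. The deviations of the four followers are

$$(\theta_1,-\theta_1,-\theta_3,\theta_3)+\tfrac12(H_1,H_1,-H_3,-H_3).\tag{10}$$

We call the first vector the *ideal input*.

*Step 2: a piecewise linear payoff.* A *program* is a list $\tau_1,\dots,\tau_D$ with output $\tau_D$. Each $\tau_i$ is a rational affine function of two real inputs $a,b$ and of $|\tau_1|,\dots,|\tau_{i-1}|$. Programs can take minima and maxima.

For $a\in\mathcal I$, the leading bit is $\min\{1,\max\{0,a-2^{N-1}+1\}\}$. Subtracting its contribution and repeating extracts all the bits. Boolean gates are simulated by $1-u$ and $\min\{u,u'\}$. Thus a program of linear length computes a function $\Phi_0$ that equals $C$ on $\mathcal I^2$. From its coefficients we compute a bound $M$, of polynomial bit length, on its Lipschitz constant in each variable.

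The distance to $\mathcal I$ is also computed by a program. Start with $\rho_0=a-(2^N-1)/2$, and set $\rho_{j+1}=|\rho_j|-2^{N-j-2}$. Each step folds the grid in half and preserves the distance to it, so $\operatorname{dist}(a,\mathcal I)=|\rho_N|$. Define

$$\Phi(a,b)=\Phi_0(a,b)-M\operatorname{dist}(a,\mathcal I)+M\operatorname{dist}(b,\mathcal I).$$

With $[\cdot]$ denoting the least nearest point of $\mathcal I$, we have

$$\Phi(a,b)\le C([a],b)\ \ \text{if }b\in\mathcal I,\qquad \Phi(a,b)\ge C(a,[b])\ \ \text{if }a\in\mathcal I.\tag{11}$$

*Step 3: a cascade.* Let $\tau_1,\dots,\tau_D$ compute $\Phi$, and let $\kappa=\gamma/6$. We build a cascade intended for the inputs $(a,-a,-b,b)$. For each $i<D$, place at level $i$ the two gates

$$z_i=\phi_+(\tau_i),\qquad \phi_-(-\tau_i)=-z_i.$$

This is possible by induction. The identity $|\tau_j|=((1-\kappa^2)z_j-\tau_j)/\kappa$ expresses $\tau_i$ as an affine function of the inputs and earlier gates. Each of these is available with both signs, so all weights can be taken nonnegative. The coefficients solve a triangular rational system and have polynomial bit length.

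At level $D$, place $\phi_+(\tau_D)$ and $\phi_-(\tau_D)$. Their sum is $2\Phi/(1-\kappa^2)$, whereas every lower level of gates sums to zero.

Finally, multiply all constants $c_i$ by a number $\delta\in(0,1)$ to be chosen below. By homogeneity, on the ideal input the last level then sums to $2\delta\,\Phi(\theta_1/\delta,\theta_3/\delta)/(1-\kappa^2)$.

*Step 4: the network.* Apply case 2 of Lemma 3 to the four followers, with inputs (10). The follower and companion of a gate together contribute $\frac32\varepsilon^{\ell_i}z_i$ plus a constant to the total opinion. Hence

$$n\bar x=\lambda_0+H_1-H_3+G,\qquad G=\tfrac32\sum_{\text{gates }i}\varepsilon^{\ell_i}z_i,$$

where $\lambda_0$ is a computable rational.

Let $L_i$ bound the Lipschitz constant of gate $i$ with respect to the $l_1$ norm of the inputs. These bounds can be chosen independently of $\delta$. Take $\varepsilon$ of polynomial bit length, small enough for Lemma 3 and for

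$$\tfrac32\sum_i\varepsilon^{\ell_i}L_i\le1.\tag{12}$$

On the ideal input, $G=\lambda\Phi(\theta_1/\delta,\theta_3/\delta)$ with $\lambda=3\varepsilon^D\delta/(1-\kappa^2)$. By (10) and (12), the actual $G$ differs from this by at most $|H_1|+|H_3|$. Since $H_1,H_3\le0$,

$$-\frac{2|H_1|}{\lambda}\le U-\Phi(\theta_1/\delta,\theta_3/\delta)\le\frac{2|H_3|}{\lambda}.\tag{13}$$

For small $\delta$, Step 1 supplies opinions $y_1^a$ with $\theta_1=\delta a$ and $y_3^b$ with $\theta_3=\delta b$. At these opinions, the corresponding value of $|H|$ is at most $C_04^N\delta^2$. Since $\lambda$ is linear in $\delta$, some $\delta$ of polynomial bit length gives $2|H|/\lambda\le\xi$ at all of them.

Set $a(y_1)=[\theta_1/\delta]$ and $b(y_3)=[\theta_3/\delta]$. Then (11) and (13) give (9). □

### 5.3 Lower Bounds

***Theorem 4.*** Fix $r$ and $\beta$ as in Theorem 3. Consider directed networks that satisfy Assumption 1, have weight $\beta(1-rd)$ on every link, and have a static agency at $y_2=1/2$.

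1) With two agencies, Best Opinion is NP-complete.
2) With two agencies, for every fixed $\eta\in(0,1)$, it is NP-hard to distinguish the following cases: some $y_1$ puts at least $n-n^\eta$ individuals above $1/2$, or every $y_1$ puts at most $n^\eta$ there.
3) With three agencies, for every $N\ge1$ there is a network with $O(N)$ individuals in which every optimal mixed strategy of either player has at least $2^N$ points in its support.
4) With three agencies, Game Value is EXP-complete.

*Proof:* Membership in NP and EXP is Corollary 2.

*Part 1.* Given a Boolean formula, let $C(a)=1$ if $a$ encodes a satisfying assignment, and $C(a)=-1$ otherwise. Use the construction of Theorem 3 with $\xi=1/2$, omitting the variable $b$, the agency $u_3$ and its followers. Then $\max U\ge1/2$ if the formula is satisfiable, and $\max U\le-1$ otherwise.

*Part 2.* In the same network, consider the output gate of type $+$. If the formula is unsatisfiable, this gate is negative on every ideal input. The actual inputs are no larger, since $H\le0$. By monotonicity, the gate is negative for every $y_1$.

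If $a$ is satisfying, the ideal value of the gate at $y_1^a$ is $\delta/(1-\kappa)$. By (12), the error is at most $\frac23\varepsilon^{-D}|H_1|\le\xi\delta/(1-\kappa^2)$, so the gate is positive.

Let this network have $n_0$ individuals. Add individuals until the total is $n=n_0^{\lceil1/\eta\rceil}$. Each new one has innate opinion $1/2$, follows no agency, and listens only to the individual representing that gate. Take their weights positive and small enough to preserve (3). They are above $1/2$ exactly when the gate is positive.

*Part 3.* By (9), the value of $U$ is within $\xi$ of the value of $C$. Let $C$ be the identity matrix of order $K=2^N$, whose value is $1/K$, and take $\xi<1/(2K^2)$.

If the maximizer uses fewer than $K$ opinions, then $a(\cdot)$ misses some index $b$ on them. The reply $y_3^b$ holds the payoff to at most $\xi<1/K-\xi$.

If the minimizer uses fewer than $K$ opinions, then $b(\cdot)$ takes some value $a$ with probability at least $1/(K-1)$. The reply $y_1^a$ earns at least $1/(K-1)-\xi>1/K+\xi$. Neither strategy is optimal.

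*Part 4.* We convert the refereed game of Lemma 1 into a succinct matrix game. Pad it so that all messages and the referee's random string have the same length $L$. Append a last round in which the referee sends the random string to both players and ignores their answers. We may assume that each player is asked exactly $T$ questions.

A *history* of a player is a sequence of at most $T$ question–answer pairs. Let $J$ be the number of histories. For a strategy, let $p(h)$ be the probability that it gives the answers in $h$ when asked the questions in $h$. The resulting vectors, called *plans*, are exactly the nonnegative solutions of

$$p(\emptyset)=1,\qquad \sum_{\mathsf a}p(h\mathsf q\mathsf a)=p(h)\tag{14}$$

for all incomplete histories $h$ and all questions $\mathsf q$.

The first player wins with probability $2^{-L}p^\top Rp'$. Here $R(h,h')=1$ if $h,h'$ are complete, are consistent with the referee's run on the recorded random string, and make the first player win. Otherwise $R(h,h')=0$. This bit is computable in polynomial time.

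Suppose that $p\ge0$ violates each equation in (14) by at most $\nu$. Define a plan by $\tilde p(\emptyset)=1$ and

$$\tilde p(h\mathsf q\mathsf a)=\tilde p(h)\,\frac{p(h\mathsf q\mathsf a)}{\sum_{\mathsf a'}p(h\mathsf q\mathsf a')},$$

using equal shares when the denominator vanishes. The error grows by at most $\nu$ per round, so $\|p-\tilde p\|_\infty\le(T+1)\nu$.

In the matrix game, a pure strategy is a pair $(e,\psi)$. The vector $e\in\mathbb R^J$ is zero or $J$ times a standard basis vector. The affine function $\psi$ is the residual of one equation in (14), taken with either sign. The payoff is

$$C\big((e,\psi),(e',\psi')\big)=e^\top Re'+J^2(T+1)\big(\psi(e')-\psi'(e)\big).$$

These integers are computed by a circuit of polynomial size. We duplicate strategies to make their number a power of two. Every plan has entries in $[0,1]$, so it is the mean of some distribution of $e$.

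Suppose that the input is in the language, and let $p$ be the first player's winning plan. Fix any mixed strategy of the second player. Let $p'$ be the mean of $e'$, and let $\nu$ be its largest violation of (14). The first player replies with a distribution of $e$ that has mean $p$, and with a $\psi$ satisfying $\psi(p')=\nu$. All residuals vanish at $p$, so the expected payoff is

$$p^\top Rp'+J^2(T+1)\nu\ \ge\ p^\top R\tilde p'\ \ge\ \tfrac23\,2^L.$$

By the minimax theorem, the value of $C$ is at least $\frac232^L$. Symmetrically, it is at most $\frac132^L$ if the input is not in the language. Theorem 3 with $\xi=1/10$ preserves a gap between these cases. □

***Remark 2.*** The gaps in $\bar x$ in parts 1 and 4 are exponentially small, as are the margins around $1/2$ in part 2. Some such restriction is unavoidable for $\bar x$. When (3) holds with a fixed margin, (8) shows that a grid approximates both quantities to any inverse-polynomial accuracy in polynomial time.

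## 6 CONCLUSION

The convergence condition of [1] guarantees one equilibrium for each choice of the agencies' opinions. Whether that equilibrium depends simply on an agency's opinion is governed by a different condition, $|g'|\le g$. For linear weights, the boundary is $\gamma=\beta/2$.

1) Up to this ratio, a sweep meets at most $2E+1$ sign matrices, and extreme opinions are dominant.
2) Beyond it, even for arbitrarily weak agencies, the worst case has $2^{E+O(\log E)}$ sign matrices. At exponentially fine accuracy, the two strategic problems become NP-complete and EXP-complete.

Two questions remain open. The weights in Theorem 2 come from nested limits, and we do not know whether $2^{E-O(1)}$ sign matrices can be reached with weights of polynomial bit length. We also do not know whether Game Value remains EXP-hard without the third, static agency.
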